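# NON-UNIFORM IN TIME STATE ESTIMATION BY A CASCADE OF SCALAR FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give a short, self-contained proof of the existence theorems of Karafyllis and Kravaris for robustly forward complete, time-varying, uncertain systems. Robust complete detectability yields an estimator, robust complete observability yields an estimator with any prescribed rate, and robust Lipschitz complete observability yields a global observer with any prescribed rate. All three follow from one scalar differential inequality for a cascade of first-order filters. The filter dynamics are locally Lipschitz in the filter state. They are also locally Lipschitz in the plant state when the time-scaling factors in the observability hypothesis are. The original proof needs this last condition tacitly, and we show that it cannot be omitted.

## 1. Introduction

A standard way to estimate the state of a nonlinear system is to estimate derivatives of the output and then invert the observability map. Constant high gains do this under Lipschitz bounds [4], and time-varying gains were used for differentiation in [3]. Global observers are obtained in [1] under complete observability and output-to-state stability. Forward complete triangular systems are treated in [2], for initial states in a known ball or by switching.

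Karafyllis and Kravaris [6] considered robustly forward complete systems

$$\dot x=f(t,x,d),\qquad y=h(t,x),\qquad x\in\Re^n,\ y\in\Re^q,\ d(t)\in D, \tag{1.1}$$

with an unknown input $d$. Roughly speaking, they proved that if the state is a continuous function of the output and of finitely many output derivatives that do not depend on $d$, then a time-varying filter recovers it at any prescribed rate. Under a further Lipschitz hypothesis, the filter can be made exact when it is correctly initialized. Their proof, the only one we know at this generality, tunes all the derivative estimates with a single gain. It uses pole placement, a quadratic Lyapunov function, a rescaling by powers of the gain, a growth restriction on that gain, and several quoted results on comparison functions.

We prove the same theorems without these tools, subject to one necessary clarification about regularity (Remark 2.4). The idea is to **estimate one derivative at a time and to choose the gains backwards**. A first-order filter with a large enough gain differentiates as accurately as we wish, provided that its input is accurate enough. That input accuracy becomes the specification for the preceding filter. The process ends at the measured output, which has no error. No gain needs a growth restriction, since its derivative only multiplies an error whose tolerance is chosen afterwards. The resulting filters have fewer states than those in [6], and the observer theorem holds for any number of derivative chains rather than just one.

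The architecture itself is not new. Each stage is a reduced-order observer in the sense of Luenberger [8], and with equal constant gains the basic cascade is the iterated "dirty derivative" of [9]. Observer gains are assigned one at a time in [10,11], and saturated cascades appear in [7]. Confining the error below a decreasing function of time is also the method of [2]. The saturation with an auxiliary state in Theorem 3.3 is adapted from [6]. Our contribution is the backward choice of time-varying gains and tolerances, and the resulting proof.

Section 2 contains the definitions and two routine lemmas, which are proved in the Appendix. Section 3 contains the two theorems, numbered as in [6].

**Notation**

* $\Re^+=[0,\infty)$, and $K^+$ is the class of positive continuous functions on $\Re^+$. The classes $K_\infty$ and $KL$ are the usual ones.
* "Locally Lipschitz" in some variables is understood uniformly as the other variables range over compact sets.
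* For a $C^1$ function $v(t,x)$ we write $\dot v=\partial_tv+\partial_xv\,f(t,x,d)$.
* $\operatorname{sat}_L(s)=\max\{-L,\min\{L,s\}\}$, which is Lipschitz in $(L,s)$.

## 2. Definitions and Preliminary Technical Results

Throughout, $D$ is compact and the inputs $d:\Re^+\to D$ are measurable. The maps $f,h$ are continuous and vanish at $x=0$, and $f$ is locally Lipschitz in $x$. The following definitions are those of [6], apart from the point made in Remark 2.4.

**Definition 2.1** *A system with state $X$ is **robustly forward complete (RFC)** if, for every $r>0$, its solutions with $t_0\le r$ and $|X(t_0)|\le r$ exist on $[t_0,r]$ and are bounded there, uniformly in the initial data and in $d$.*

We always assume that (1.1) is RFC.

**Definition 2.2** *A **chain** of length $m\ge0$ consists of real $C^1$ functions $y_0,\dots,y_m$ of $(t,x)$ and real continuous functions $g,a,b_1,\dots,b_m$ of $(t,y)$ such that, with $y=h(t,x)$,*

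$$y_0=g(t,y),\qquad \dot y_{i-1}=a(t,y)\,y_i-b_i(t,y),\quad i=1,\dots,m, \tag{2.1}$$

*for all $(t,x,d)$. We require that $\inf a>0$, that $g(t,0)=b_i(t,0)=0$, and that $b_i(t,h(t,x))$ be locally Lipschitz in $x$. Given finitely many chains, let $\mathcal Dy(t,x)\in\Re^M$ list all their functions $y_i$ with $i\ge1$.*

*Let $\theta(t,x)$ be continuous with $\theta(t,0)=0$. It is **robustly completely observable** if there are chains and a continuous map $\Psi$ on $\Re^+\times\Re^q\times\Re^M$, with $\Psi(t,0,0)=0$, such that*

$$\theta(t,x)=\Psi(t,h(t,x),\mathcal Dy(t,x)). \tag{2.2}$$

*It is **robustly completely detectable** if instead, for some $\sigma\in KL$ and $\beta\in K^+$, every solution satisfies*

$$|\theta(t,x(t))-\Psi(t,y(t),\mathcal Dy(t,x(t)))|\le\sigma(\beta(t_0)|x(t_0)|,t-t_0),\qquad t\ge t_0. \tag{2.3}$$

*System (1.1) is **robustly Lipschitz completely observable** if (2.2) holds for $\theta=x$ and each chain has two further properties: $\dot y_m$ is independent of $d$, and the function $\tilde y(t,y,\xi):=\dot y_m(t,\Psi(t,y,\xi))$ makes $\tilde y(t,h(t,x),\xi)$ locally Lipschitz in $(x,\xi)$.*

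Induction in (2.1) gives $y_i(t,0)=0$ for all $i$.

**Definition 2.3** *A **filter** is a system*

$$\dot z=K(t,z,y),\qquad\bar\theta=\Theta(t,y,z), \tag{2.4}$$

*where $K,\Theta$ are continuous and vanish at $(y,z)=0$, and $K(t,z,h(t,x))$ is locally Lipschitz in $z$. It is **regular** if $K(t,z,h(t,x))$ is locally Lipschitz in $(x,z)$. Put $X=(x,z)$.*

*For $\phi\in K^+$, the filter is a **$\phi$-estimator** for $\theta$ if (1.1) with (2.4) is RFC and, for some $\sigma\in KL$ and $\beta\in K^+$, every solution satisfies*

$$\phi(t)|\bar\theta(t)-\theta(t,x(t))|\le\sigma(\beta(t_0)|X(t_0)|,t-t_0),\qquad t\ge t_0. \tag{2.5}$$

*When $\phi\equiv1$ it is called an **estimator**. A $\phi$-estimator for $\theta=x$ is a **global $\phi$-observer** if for every $(t_0,x(t_0))$ there is $z(t_0)$ such that $\bar\theta(t)=x(t)$ for all $t\ge t_0$ and all $d$.*

**Remark 2.4** In [6] regularity is part of the definition of an estimator, while $a$ is only assumed continuous. However, the filters (3.11) and (3.24) of [6] contain the product $a(t,y)z_{i+1}$, so their regularity rests on the unstated condition

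**(L)** *for each chain, $a(t,h(t,x))$ is locally Lipschitz in $x$.*

This holds, for example, when $a\equiv1$. We prove existence and all the estimates without (L), and regularity under (L). Without (L), regular estimators need not exist, even for a robustly Lipschitz completely observable system with one chain. An example is given at the end of the Appendix. It plays no part in the proofs.

For an RFC system, we say that an inequality holds **eventually** if for every $r>0$ there is $T\ge r$ such that it holds for all $t\ge T$, along every solution with $t_0\le r$ and $|X(t_0)|\le r$, whatever the input $d$.

**Lemma 2.5** *There is $R\in K^+$ such that $|x(t)|\le R(t)$ eventually.*

The second lemma, a variant of Lemmas 3.4 and 3.5 of [5], turns an eventual bound into one of the form (2.5).

**Lemma 2.6** *Suppose that (1.1) with a filter (2.4) is RFC. Let $E(t,X)$ be continuous, with $E(t,0)=0$ and $|E(t,X(t))|\le\exp(-2t)$ eventually. Then there are $\alpha\in K_\infty$ and $\beta\in K^+$ such that every solution satisfies*

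$$|E(t,X(t))|\le\exp(-t)\,\alpha(\beta(t_0)|X(t_0)|),\qquad t\ge t_0.$$

We also use freely that a function on $\Re^+$ which is bounded on bounded sets has a smooth positive majorant.

## 3. Main Results and Examples

**Theorem 3.1** *Let (1.1) be RFC. If $\theta$ is robustly completely observable, then it has a $\phi$-estimator for every $\phi\in K^+$. If $\theta$ is robustly completely detectable, then it has an estimator. In both cases the filter has dimension $M$, and it is regular if (L) holds.*

**Proof** In the detectable case put $\phi\equiv1$.

*Step 1: the filter.* For each chain we use the cascade

$$\hat y_0=g(t,y),\qquad \hat y_i=z_i+k_i\hat y_{i-1},\qquad \dot z_i=-\dot k_i\hat y_{i-1}-k_i(a\hat y_i-b_i)+u_i,\qquad i=1,\dots,m, \tag{3.1}$$

with smooth gains $k_i(t)$. Here $u_i=0$; we keep this term for use in Theorem 3.3. Let $\hat Y\in\Re^M$ list all the $\hat y_i$ with $i\ge1$, and set $\bar\theta=\Psi(t,y,\hat Y)$.

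The dynamics are affine in $z$, with coefficients continuous in $(t,y)$, and they vanish at $(y,z)=0$. So this is a filter, and its interconnection with (1.1) is RFC by Gronwall's inequality. Since $g(t,h(t,x))$ is $C^1$, it is regular under (L).

*Step 2: the gains.* Take $R$ from Lemma 2.5. Choose a continuous $B(t)\ge1+t$ that bounds $a$, $1/a$ and all $|\dot y_i|$, for every chain, whenever $|x|\le R(t)$ and $d\in D$.

By uniform continuity of $\Psi$ on compact sets, there is a smooth $\varepsilon:\Re^+\to(0,1]$ such that

$$\phi(t)\,|\Psi(t,h(t,x),\xi)-\Psi(t,h(t,x),\mathcal Dy(t,x))|\le\exp(-2t) \tag{3.2}$$

whenever $|x|\le R(t)$ and each component of $\xi-\mathcal Dy(t,x)$ is at most $2\varepsilon(t)$ in modulus. Indeed, a positive constant works on each interval $[N,N+1]$, and we take $\varepsilon$ below these constants.

For each chain, put $\delta_m=\varepsilon$. For $i=m,\dots,1$ in turn, choose smooth positive functions, first $k_i$ and then $\delta_{i-1}$, with

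$$k_i\delta_i\ge B\,(2B+2+|\dot\delta_i|),\qquad 2\delta_{i-1}\,(|\dot k_i|+Bk_i^2)\le\delta_i. \tag{3.3}$$

In particular, $k_i\ge1$, $2k_i\delta_{i-1}\le\delta_i$ and $\delta_i\le\varepsilon\le1$.

*Step 3: the error.* Put $e_i=\hat y_i-y_i$. We claim that $|e_i|\le2\delta_i$ eventually. The argument uses only that the interconnection is RFC and that $|u_i|\le B$ eventually.

The claim is trivial for $e_0=0$. Assume it for $e_{i-1}$ and put

$$s=e_i-k_ie_{i-1}=z_i+k_iy_{i-1}-y_i.$$

By (2.1) and (3.1), almost everywhere,

$$\dot s=-\dot k_ie_{i-1}-ak_ie_i+u_i-\dot y_i=-ak_is-(\dot k_i+ak_i^2)e_{i-1}+u_i-\dot y_i. \tag{3.4}$$

Fix $r$, and take $T$ after which $|x|\le R$, $|u_i|\le B$ and $|e_{i-1}|\le2\delta_{i-1}$ on all solutions with $t_0,|X(t_0)|\le r$. For almost every $t\ge T$ at which $|s|>\delta_i$, (3.3) and (3.4) give

$$\frac d{dt}\big(|s|-\delta_i\big)\le-\frac{k_i\delta_i}{B}+1+2B+|\dot\delta_i|\le-1.$$

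By RFC, $|s(T)|\le C$ for a constant $C$ common to these solutions. Hence $|s|\le\delta_i$ for $t\ge T+C$, and then $|e_i|\le|s|+k_i|e_{i-1}|\le2\delta_i$. This proves the claim.

*Step 4: conclusion.* By the claim and (3.2), the function

$$E=\phi(t)\big(\Psi(t,y,\hat Y)-\Psi(t,y,\mathcal Dy)\big)$$

satisfies $|E|\le\exp(-2t)$ eventually. It is continuous in $(t,X)$ and vanishes at $X=0$. Lemma 2.6 therefore gives

$$|E|\le\exp(-(t-t_0))\,\alpha(\beta(t_0)|X(t_0)|),\qquad t\ge t_0.$$

Under (2.2) this is (2.5). Under (2.3), add the two bounds and take the larger of the two functions $\beta$. ◁

**Example 3.2** Consider the following system from [6]:

$$\dot x_1=x_1+x_2^3,\qquad\dot x_2=-x_1x_2^2+dx_2,\qquad y=x_1,\qquad|d|\le1.$$

Differentiating $|x|^2$ gives $|x(t)|\le\exp(t)|x(t_0)|$. The functions $y_0=x_1$, $y_1=x_2^3$ form a chain with $a=1$ and $b_1=-y$. Moreover $|\dot y_1|\le C\exp(5t)$, where $C=3(|x(t_0)|^3+|x(t_0)|^5)$. With $k=3+\exp(9t)$, the filter (3.1) is

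$$\hat y_1=z+ky,\qquad\dot z=-\dot ky-k(\hat y_1+y),\qquad\bar\theta=(y,\hat y_1^{1/3}).$$

The function $v=\exp(3t)e_1$ satisfies $\dot v=-\exp(9t)v-\exp(3t)\dot y_1$, so $|v|\le\max\{|v(t_0)|,C\}$. Thus $|\bar\theta-x|=O(\exp(-t))$ with a single filter state. ◁

To obtain an observer, we use $u_i$ to cancel the term $\dot y_i$ in (3.4).

**Theorem 3.3** *Let (1.1) be RFC and robustly Lipschitz completely observable, with any finite number of chains. Then for every $\phi\in K^+$ it has a global $\phi$-observer of dimension $M+1$, which is regular if (L) holds.*

**Proof** Keep the filter and the gains of Theorem 3.1 for $\theta=x$. Append one state $w$ with $\dot w=0$, and set

$$u_i=\operatorname{sat}_{\max\{B(t),w\}}(F_i),\qquad F_i=a\hat y_{i+1}-b_{i+1}\ \ (i<m),\qquad F_m=\tilde y(t,y,\hat Y).$$

By Definition 2.2 this is again a filter, regular under (L). Since $|u_i|\le B(t)+|w|$, the interconnection is still RFC. Since $B(t)\ge t$, we have $|u_i|\le B$ eventually. Steps 3 and 4 therefore apply unchanged, and the filter is a $\phi$-estimator.

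Now fix $(t_0,x(t_0))$. For all $d$ we have $|\dot y_i|\le B(t)$ after a common time $T$, and RFC bounds $|\dot y_i|$ on $[t_0,T]$. So we can choose $w$ with $|\dot y_i|\le\max\{B(t),w\}$ for all $t\ge t_0$, all $d$ and all $i$ in every chain.

With this $w$, the functions $z_i=y_i-k_iy_{i-1}$ solve (3.1). Indeed, they give $\hat y_i=y_i$, hence $u_i=F_i=\dot y_i$, and (3.1) reduces to (2.1). Their initial values depend only on $(t_0,x(t_0))$. By uniqueness, this initialization yields $\bar\theta=\Psi(t,y,\mathcal Dy)=x$ for all $t\ge t_0$ and all $d$. ◁

**Example 3.4** In Example 3.2, let $d$ be a known continuous function. Append $\dot w=0$ and add to $\dot z$ the term

$$u=\operatorname{sat}_{\max\{\exp(6t),w\}}\big(3d\,\hat y_1-3y|\hat y_1|^{4/3}\big).$$

The same calculation gives $|v|\le\max\{|v(t_0)|,C+1+|w|\}$, so the rate is unchanged. Since $C\exp(5t)\le\max\{\exp(6t),C^6\}$, the initialization $w=C^6$, $z(t_0)=x_2(t_0)^3-k(t_0)x_1(t_0)$ gives $\bar\theta\equiv x$. ◁

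## 4. Conclusions

The estimator and observer theorems of [6] both follow from the scalar identity (3.4) and the backward choice (3.3). For one chain of length $m$, the filters have $m$ and $m+1$ states, against $m+1$ and $m+2$ in [6]. As in [6], these are existence results for noise-free measurements. The gains are unbounded, and those at the start of a long chain can grow very fast.

## Appendix

**Proof of Lemma 2.5:** For each integer $N\ge1$, RFC gives a bound $R_N$ on $|x(t)|$ for $t_0\le t\le N$ and $|x(t_0)|\le N$. Take $R\in K^+$ with $R\ge R_N$ on $[N-1,N]$. Then $|x(t)|\le R(t)$ whenever $t\ge\max\{t_0,|x(t_0)|\}$. ◁

**Proof of Lemma 2.6:** For integers $N\ge1$, let $\omega_N(s)$ be the supremum of $\exp(t)|E(t,X(t))|$ over $t_0\le N$, $|X(t_0)|\le s$, $t\ge t_0$ and all $d$. It is non-decreasing in $N$ and $s$, and it is finite by RFC and the eventual bound.

Moreover, $\omega_N(s)\to0$ as $s\to0$. To see this, let $s\le1$ and let $T$ be large. Times $t\ge T$ contribute at most $\exp(-T)$. On $[t_0,T]$ the solutions stay in a compact set, where

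$$|\dot x|\le L|x|,\qquad|\dot z|\le L|z|+|K(t,0,h(t,x))|$$

for some $L$. Gronwall's inequality, applied to $x$ and then to $z$, shows that $X$, and hence $E$, tends to $0$ uniformly on $[t_0,T]$ as $s\to0$.

Choose $c_N\ge1$ with $\omega_N(N/c_N)\le1/N$, and put $\alpha_0(s)=\sup_N\omega_N(s/c_N)$. Splitting the supremum at any positive integer $J\ge s$ gives

$$\alpha_0(s)\le\max\{\omega_J(s),1/J\}.$$

So $\alpha_0$ is finite, non-decreasing, and tends to $0$ at $0$. It is majorized by $\alpha(s)=s+\int_1^2\alpha_0(\lambda s)\,d\lambda$, which is of class $K_\infty$. Take $\beta\in K^+$ with $\beta\ge c_N$ on $[N-1,N]$. For $t_0\in[N-1,N]$ we obtain

$$\exp(t)|E|\le\omega_N(|X(t_0)|)\le\alpha_0(c_N|X(t_0)|)\le\alpha(\beta(t_0)|X(t_0)|).\qquad◁$$

**The example announced in Remark 2.4:** Consider $\dot x=0$ in $\Re^4$. Let $S$ be an increasing homeomorphism of $[0,1]$ with $S'=0$ almost everywhere, and put $\nu(\tau)=1+\lfloor\tau\rfloor+S(\tau-\lfloor\tau\rfloor)$. For $x$ in the open positive orthant define

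$$Y_0=x_2+\int_0^{t+x_1}\nu(\tau)\,d\tau,\qquad Y_1=(x_3+2x_4Y_0)^{1/2},\qquad Y_2=x_4,\qquad A=\frac{\nu(t+x_1)}{Y_1}.$$

The $Y_i$ are $C^1$, with $\partial_tY_0=AY_1$ and $\partial_tY_1=AY_2$.

Let $Q=[1,2]^4$ and $\rho(x)=\operatorname{dist}(x,Q)$. Let $\chi(x)$ be smooth, compactly supported in the orthant, and equal to $1$ on $Q$. For $x\in\operatorname{supp}\chi$ we have $Y_1=O(1+t)$, so $A\ge c$ for some $c>0$. Let $\tilde A(t,x)$ be continuous, equal to $A$ for $x\in\operatorname{supp}\chi$, and zero at $x=0$. Take

$$h=(h_1,h_2,h_3,h_4)=\big(\chi Y_0,\ \tilde A,\ \rho(x)-\rho(0),\ \rho(x)x\big).$$

The functions $y_i=\chi Y_i$ form a chain with $g=h_1$, $a=\max\{c,h_2\}$, $b_i=0$ and $\dot y_2=0$. The map $(t,x)\mapsto(t,h,y_1,y_2)$ is proper and injective: $h_3,h_4$ determine $x$ outside $Q$, and $Y_0,Y_1,Y_2,A$ determine it in $Q$. By Tietze's theorem its inverse extends continuously, which gives $\Psi$. So the system is robustly Lipschitz completely observable.

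Suppose that a regular estimator for $x$ exists. For fixed $(t,z)$ and $x\in Q$, its dynamics have the form $G(Y_0,A)$, and this is Lipschitz in $x$. Fix an interior point of $Q$, and let $\eta$ be the value of $Y_0$ there.

* Varying $x_3$ alone shows that $G(\eta,\cdot)$ is Lipschitz near the corresponding value of $A$.
* Now vary $x_1$ and adjust $x_2$ to keep $Y_0=\eta$. Then $x_1\mapsto G(\eta,\nu(t+x_1)/Y_1)$ is Lipschitz with derivative zero almost everywhere, so it is constant.

Since $\nu$ is continuous and strictly increasing, $G(\eta,\cdot)$ is locally constant. Hence on $Q$ the filter dynamics do not depend on $(x_3,x_4)$.

Start from $t_0=0$, $z(0)=0$, and fix $T>0$. The states $(1,1,2,1)$ and $(1,1,1,1+1/(2Y_0(T)))$ lie in $Q$; here $Y_0(T)\ge1$ is the same for both. They produce the same $z(T)$ and the same $y(T)$, and so the same estimate at time $T$. One of the two errors is therefore at least $1/2$. As $T$ is arbitrary and $Q$ is bounded, this contradicts (2.5) with $\phi\equiv1$. ◁
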